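\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs,parskip,a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\KK{\mathbb{K}}
\def\RR{\mathbb{R}}
\def\HH{\mathbf{H}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}

\begin{document}
\title{Hidden AR Process with Unknown Innovation Law and Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system without explosive modes is observed in Gaussian white noise. Its matrices, the noise level and the whole distribution of its innovations are unknown, so the optimal filter is in general nonlinear. The minimax error of on-line approximation of this filter is found up to logarithmic factors. Averaged over $T$ observations it is $1/\ell$, where $\ell\det(I+W_\ell)^{1/2}\approx T$ and $W_\ell$ is the Gramian of the impulse response. This gives the rate $T^{-1}$ for stable systems, $T^{-2/3}$ for a hidden random walk, and $T^{-2/(2+\gamma)}$ in general, with an explicit integer $\gamma$. One adaptive filter, depending only on the dimensions, attains the bound for all systems, uniformly up to the unit root. For the stable scalar model with bounded innovations the exact order is obtained.
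\end{abstract}

\section{Introduction}

Consider the partially observed system
\begin{align}
X_t&=F\,Y_{t-1}+\sigma\,w_t,\qquad t=1,2,\ldots,\label{1}\\
Y_t&=A\,Y_{t-1}+B\,v_t,\label{2}
\end{align}
with observations $X_t\in\RR^k$ and hidden autoregressive (AR) process $Y_t\in\RR^d$. The vectors $w_t$ are standard Gaussian, the innovations $v_t\in\RR^r$ have a common law $G$, and all these vectors and $Y_0$ are independent. Put $\vartheta=(A,B,F,\sigma)$ and $X^t=(X_1,\ldots,X_t)$. The optimal filter of the signal $S_t=FY_t$ is
$$
m_t=\Ex(S_t\mid X^t)=\Ex(X_{t+1}\mid X^t).
$$

In the Gaussian case $m_t$ is given by the Kalman equations. For the stable scalar Gaussian model with unknown parameters, Kutoyants \cite{Kut23} constructed a recursive approximation of $m_t$ with mean square error of order $1/t$ and gave the matching minimax bound. There, as in classical adaptive filtering \cite{Meh70}, an unknown noise means an unknown variance. We ask how large the error must be when the law $G$ itself is unknown.

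The parameter $\vartheta$ belongs to a compact set $\KK$, and $\rho(A)$ denotes the spectral radius. Throughout we assume
\begin{align*}
\mathscr A_0&:\qquad \rho(A)\le1\ \text{ and }\ \sigma>0\ \text{ on }\KK,\\
\mathscr B&:\qquad \Ex e^{|v_1|/M}\le2,\qquad \Ex e^{|Y_0|/M}\le2
\end{align*}
with some fixed $M$. Thus $G$ may be Gaussian, discrete or singular, and no stationarity or mixing is required. For the lower bounds we add
$$
\mathscr A_1:\qquad (A,B)\text{ is controllable and }(A,F)\text{ is observable on }\KK.
$$
An {\it adaptive filter} is a sequence of statistics $\hat m_t(X^t)$. Its risk
$$
{\cal R}_T(\hat m)=\sum_{t=0}^{T-1}\Ex|\hat m_t-m_t|^2
=\sum_{t=0}^{T-1}\left(\Ex|\hat m_t-S_t|^2-\Ex|m_t-S_t|^2\right)
$$
is the total loss caused by not knowing the model.

Introduce
\begin{gather*}
H_j=FA^jB,\qquad W_\ell=\sum_{j=0}^{\ell-1}H_j^\top H_j,\qquad N(\ell)=\det(I+W_\ell)^{1/2},\\
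\ell_T=\ell_T(\vartheta)=\min\{\ell\ge1:\ \ell\,N(\ell)\ge T\}.
\end{gather*}
The main result (Theorems \ref{T1} and \ref{T2}) is that {\it the minimax risk is $T/\ell_T(\vartheta)$ up to powers of $\ln T$}, uniformly on $\KK$. The lower bound holds even if $\vartheta$ is known. The upper bound is attained without knowledge of $\vartheta$, $\KK$, $M$ or $T$. For a fixed system, $\ell_T\asymp T^{2/(2+\gamma)}$ with an integer $\gamma$ given in Proposition \ref{P1}. Here are some examples.
\begin{center}
\begin{tabular}{lcc}
Signal & $\gamma$ & Risk per observation\\ \hline
stable system & $0$ & $T^{-1}$\\
scalar random walk & $1$ & $T^{-2/3}$\\
random walk in $\RR^r$ & $r$ & $T^{-2/(r+2)}$\\
scalar innovations summed $q$ times & $2q-1$ & $T^{-2/(2q+1)}$\\
linear trend with disturbed level and slope & $4$ & $T^{-1/3}$
\end{tabular}
\end{center}
In the scalar model with $A=a\in[-1,1]$ and $FB\neq0$, the whole transition to the unit root is described by
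$$
T/\ell_T\asymp\min\left\{(1-|a|)^{-1/2},\ T^{1/3}\right\}.
$$

The formula has the following meaning. Suppose that the innovations vanish except about once in $\ell$ steps. Each nonzero innovation is then measured with Fisher information $\sigma^{-2}W_\ell$, so about $N(\ell)$ of its values can be told apart, while only $T/\ell$ values are seen. These numbers agree at $\ell_T$. The upper bound says that no other law is essentially harder.

Tracking a level subject to random jumps goes back to \cite{CZ64}, and a parametric empirical Bayes version is in \cite{Yao84}. Filtering with non-Gaussian innovations is developed in \cite{Kit87}, and Dirichlet process mixtures for their unknown law were proposed in \cite{Car08}. For nonparametric hidden Markov models, consistency results are given in \cite{DGL17,GLL20}. Minimax prediction rates for a finite hidden state space are found in \cite{HJW24}. For systems with unit roots, polylogarithmic regret is known against the Kalman filter \cite{TP23} and against linear observers \cite{PZ26}. Our lower bound shows that this is impossible against the optimal filter. For independent bounded signals, estimation of the posterior mean is Robbins' empirical Bayes problem, whose exact rate $t^{-1}(\ln t/\ln\ln t)^2$ was established in \cite{PW21,CW26}. We know of no earlier minimax rate for \eqref{1}--\eqref{2} with unknown $G$.

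We follow the program:
{\it
\begin{enumerate}
\item Construct a preliminary predictor whose error stays bounded.
\item Show that a small Gaussian perturbation of the innovations costs little information and leaves about $N(\ell)$ parameters of $G$ visible.
\item Correct the preliminary predictor by a Bayesian estimator and bound the risk.
\item Show that no adaptive filter has a better rate.
\end{enumerate}}
The powers of $\ln T$ in the general bounds do not match. The filter is on-line, but it is not a finite-dimensional recursion, and we make no claim about its computational cost.

Section 2 contains the preliminary estimator and Section 3 the properties of $W_\ell$. The Bayesian estimator is studied in Section 4 and the adaptive filter in Section 5. Section 6 gives the lower bound, the rate at a fixed time, and the exact order in the stable scalar model.

We write $\lambda=\ln T$. The positive constants $c,C$, including those in exponents, depend only on $\KK$, $M$ and the dimensions. The horizon $T$ exceeds a threshold depending on the same quantities. We denote the Kullback--Leibler divergence by $\KL$, the total variation distance by $\TV$ and the mutual information by ${\rm I}(\cdot\,;\cdot)$. We put $H_j=0$ for $j<0$.

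\section{Preliminary estimator}

The observations may grow polynomially, so we first locate $X_{t+1}$ roughly. By the Cayley--Hamilton theorem, $A^d=\sum_{i=1}^dc_iA^{d-i}$, and $|c_i|\le\binom di$ by $\mathscr A_0$. As in \cite{TP23}, this relation removes the state. For $s>d$ the residual
$$
\varepsilon_s=X_s-\sum_{i=1}^dc_iX_{s-i}
$$
is a linear combination of $v_{s-d},\ldots,v_{s-1},w_{s-d},\ldots,w_s$ with bounded coefficients.

For $t\ge2d$ let $\hat c$ be the vector of least norm among those minimizing
$$
\max_{t-d<s\le t}\Big|X_s-\sum_{i=1}^d\hat c_iX_{s-i}\Big|\qquad\text{subject to }|\hat c_i|\le\binom di .
$$
Put $\bar m_t=\sum_i\hat c_iX_{t+1-i}$, and put $\bar m_t=0$ for $t<2d$.

\begin{lemma}\label{L1}
For all $t\ge0$ we have $\Ex\exp(c|X_{t+1}-\bar m_t|)\le C$.
\end{lemma}
\begin{proof}
For $t<2d$ this follows from $\mathscr B$. For $t\ge2d$ put $\hat\varepsilon_s=X_s-\sum_i\hat c_iX_{s-i}$. The two difference operators commute, so
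$$
\hat\varepsilon_{t+1}-\sum_ic_i\hat\varepsilon_{t+1-i}=\varepsilon_{t+1}-\sum_i\hat c_i\varepsilon_{t+1-i}.
$$
By the choice of $\hat c$, the maximum of $|\hat\varepsilon_s|$ over $t-d<s\le t$ does not exceed that of $|\varepsilon_s|$. Hence
$$
|X_{t+1}-\bar m_t|=|\hat\varepsilon_{t+1}|\le2^{d+1}\max_{t-d<s\le t+1}|\varepsilon_s|,
$$
and $\mathscr B$ applies again.
\end{proof}

\section{Fisher informations}

The matrix $\sigma^{-2}W_\ell$ is the Fisher information about one innovation in the next $\ell$ observations, when $Y_0$ and the other innovations are known. The Schur triangular form of $A$ gives
\begin{equation}\label{3}
\|A^j\|\le C(j+1)^{d-1}\varrho^{\,j}\qquad\text{if }\ \max\{\rho(A),1/2\}\le\varrho\le1 .
\end{equation}
The next lemma averages a recurrence over its step, a device used for exponential sums in \cite{CKPS16}.

\begin{lemma}\label{L2}
{\rm (i)} For each $n\ge1$ there are real numbers $\beta_1,\ldots,\beta_{dn}$ such that
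$$
\sum_s|\beta_s|\le2^d,\qquad \sum_s\beta_s^2\le\frac{4^d}{n},\qquad A^j=\sum_s\beta_sA^{j-s}\quad\text{for }j\ge dn.
$$
{\rm (ii)} If $z_j=FA^jx$ and $n\ge d$, then $\sum_{j<2n}|z_j|^2\le C\sum_{j<n}|z_j|^2$.
\end{lemma}
\begin{proof}
The Cayley--Hamilton theorem for $A^q$ gives $A^j=\sum_{i=1}^dc_i(q)A^{j-iq}$ for $j\ge dq$, with $|c_i(q)|\le\binom di$. Average these identities over $q=1,\ldots,n$. The resulting coefficients satisfy $|\beta_s|\le2^d/n$ and $\sum|\beta_s|\le2^d$, which proves (i).

For $j\ge d$, use (i) with $n=\lfloor j/d\rfloor$ and the Cauchy--Schwarz inequality to get $|z_j|^2\le(C/j)\sum_{s<j}|z_s|^2$. Thus at step $j$ the partial sum grows by a factor at most $1+C/j$. This proves (ii).
\end{proof}

It follows that $W_{2\ell}\le CW_\ell$ for $\ell\ge d$. Also $1\le N(\ell)\le C\ell^{dr}$ by \eqref{3}. Therefore
\begin{equation}\label{4}
T^c\le\ell_T\le T,\qquad T/\ell_T\le N(\ell_T)\le CT/\ell_T .
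\end{equation}

\begin{proposition}\label{P1}
Fix $\vartheta$. Let ${\cal V}_i=\{u\in\RR^r:\ |H_ju|=o(j^i)\text{ as }j\to\infty\}$ and
$$
\gamma=\sum_{i=1}^d(2i-1)\left(\dim{\cal V}_i-\dim{\cal V}_{i-1}\right).
$$
Then $N(\ell)^2\asymp\ell^\gamma$ and $\ell_T\asymp T^{2/(2+\gamma)}$, with constants depending on $\vartheta$.
\end{proposition}
\begin{proof}
The Jordan form gives $H_j=\sum_{z,i}z^jj^{i-1}E_{z,i}+O(\varrho^j)$ with some $\varrho<1$. Here $z$ runs over the eigenvalues of modulus one and $1\le i\le d$. The Gram matrix of the sequences $(\ell^{1/2-i}z^jj^{i-1})_{j<\ell}$ converges to a block diagonal matrix whose blocks are Hilbert matrices, so the limit is positive definite. Hence for large $\ell$
$$
u^\top(I+W_\ell)u\asymp|u|^2+\sum_{z,i}\ell^{2i-1}|E_{z,i}u|^2 .
$$
In particular, ${\cal V}_{i-1}$ is the common kernel of the $E_{z,i'}$ with $i'\ge i$, and ${\cal V}_d=\RR^r$. The last form is therefore equivalent to
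$|u|^2+\sum_i\ell^{2i-1}{\rm dist}(u,{\cal V}_{i-1})^2$. This form has eigenvalue $1$ on ${\cal V}_0$ and an eigenvalue of order $\ell^{2i-1}$ on ${\cal V}_i\ominus{\cal V}_{i-1}$. Taking determinants finishes the proof.
\end{proof}

\section{Bayesian estimator}

We use a Dirichlet process mixture, as in \cite{Car08}, written in the stick-breaking form of \cite{Set94}. Let all entries of a parameter $\vartheta'$, an initial state $y'$, an $r\times r$ matrix $L$ and vectors $u_1,u_2,\ldots\in\RR^r$ be standard Cauchy variables. Let $\tau_1,\tau_2,\ldots$ be uniform on $[0,1]$. All these variables are independent. Given them, run \eqref{1}--\eqref{2} with parameter $\vartheta'$, initial state $y'$ and innovation law
$$
\sum_{i\ge1}\pi_i\,{\cal N}(u_i,LL^\top),\qquad \pi_i=\tau_i\prod_{j<i}(1-\tau_j).
$$
Denote by $Q^T$ the resulting marginal law of $X^T$, and by $Q_t$ the corresponding conditional law of $X_{t+1}$ given $X^t$.

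\begin{proposition}\label{P2}
Let $P_G$ be the law of $X^T$ when $\vartheta\in\KK$, $G$ satisfies $\mathscr B$, and $Y_0=y$ with $|y|\le T$. Then
$$
\KL(P_G\|Q^T)\le C\lambda^{3r+1}\,T/\ell_T(\vartheta).
$$
\end{proposition}

The proof uses three known devices: moment matching \cite{GV01,Zha09}, subtractive dither from quantization theory \cite{ZF92}, and the prior mass bound for mixtures (see \cite{YB99}). Its main point is the choice of the dither, which passes through the system and satisfies both \eqref{5} and \eqref{6}.

\begin{proof}
Let $\HH$ be the matrix with blocks $H_{t-s}$, $0\le t<T$, $1\le s<T$, and let $h_s$ be its block column number $s$. Put $h_s=0$ for $s\ge T$. Then $X^T$ is the sum of a fixed vector and $\HH v+\sigma w$. Set
$$
\ell=\ell_T,\qquad\Omega=I+W_\ell,\qquad\Sigma=\ell^{-1}\Omega^{-1}.
$$
Let $\xi=\HH\eta$, where the $\eta_s\sim{\cal N}(0,\Sigma)$ are independent of each other and of $X^T$. Denote the law of $\xi$ by $\nu$ and put $\Gamma=\sigma^2I+{\rm Cov}(\xi)$.

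{\it Step 1. Two estimates.} We show that
\begin{align}
\ln\det(\sigma^{-2}\Gamma)&\le C\lambda T/\ell,\label{5}\\
h_s^\top\Gamma^{-1}h_s&\le C\,\Omega\qquad\text{for all }s.\label{6}
\end{align}
Divide $\{0,\ldots,T-1\}$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell$. Write $\HH(I\otimes\Sigma^{1/2})=\HH_1+\HH_2$, where $\HH_2$ keeps the blocks with $t$ and $s$ in the same interval. The squared Hilbert--Schmidt norm of $\HH_2$ is at most $T\,{\rm tr}(\Sigma W_\ell)\le rT/\ell$. If an interval starts at $t_0$ and $s<t_0\le t$, then $H_{t-s}=FA^{t-t_0}\cdot A^{t_0-s}B$. Hence $\HH_1$ has rank at most $d\lceil T/\ell\rceil$.

By Weyl's inequality, the singular values of $\HH_1+\HH_2$ other than the $d\lceil T/\ell\rceil$ largest have sum of squares at most $rT/\ell$. All singular values are at most $CT^d$ by \eqref{3}. Summing $\ln(1+x^2/\sigma^2)$ over the singular values $x$ gives \eqref{5}.

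For \eqref{6}, take the $\beta_i$ of Lemma \ref{L2} with $n=\lfloor\ell/d\rfloor$ and write
$$
h_su=g+\sum_i\beta_ih_{s+i}u .
$$
The component of $g$ at time $s+j$ is $(H_j-\sum_i\beta_iH_{j-i})u$, which vanishes for $j\ge dn$. By Young's inequality, $|g|^2\le(1+2^d)^2u^\top W_\ell u$. We have $\Gamma=\Xi\Xi^\top$ with $\Xi=[\sigma I,\ \HH(I\otimes\Sigma^{1/2})]$, and the decomposition above says that $h_su=\Xi x$ with
$$
|x|^2\le\sigma^{-2}|g|^2+\sum_i\beta_i^2\,u^\top\Sigma^{-1}u\le C\,u^\top\Omega u .
$$
Since $\Xi^\top\Gamma^{-1}\Xi$ is an orthogonal projection, \eqref{6} follows.

{\it Step 2. Moment matching.} Let $G_0$ be $G$ conditioned on the ball $|u|\le\lambda^2$. Then $\TV(G,G_0)\le2e^{-\lambda^2/M}$. Cut this ball into cells by a rectangular grid parallel to the eigenvectors of $\Omega$. By \eqref{6} and $\Omega\ge I$, we can use at most $C\lambda^{2r}N(\ell)$ cells and have
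$|\Gamma^{-1/2}h_s(u-u')|\le1$ for all $s$ and all $u,u'$ in the same cell.

Put $J=\lceil\lambda\rceil$. By Carath\'eodory's theorem, the restriction of $G_0$ to a cell can be replaced by a measure on that cell with at most $(J+1)^r$ atoms and the same moments of degrees $0,\ldots,J$. We obtain a law
$$
G_1=\sum_{i=1}^{n_1}g_i\delta_{a_i},\qquad |a_i|\le\lambda^2,\qquad n_1\le C\lambda^{3r}N(\ell)\le T .
$$

Let $Z$ be a standard Gaussian vector of any dimension and $0\le\varphi\le1$. The Hermite expansion of $\varphi$ gives $\Ex\varphi(Z+x)=\sum_\alpha\varphi_\alpha x^\alpha/\sqrt{\alpha!}$ with $\sum\varphi_\alpha^2\le1$. The sum of the terms of degree greater than $J$ is at most
\begin{equation}\label{7}
\Big(\sum_{j>J}|x|^{2j}/j!\Big)^{1/2}
\end{equation}
in absolute value. Fix an event for $X^T+\xi$ and all innovations except $v_s$. On each cell, the probability of this event as a function of $v_s$ is thus within $(J!)^{-1/2}$ of a polynomial of degree at most $J$. Replacing the innovations one at a time, we get
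$$
\epsilon:=\TV(P_G*\nu,\,P_{G_1}*\nu)\le2Te^{-\lambda^2/M}+2T(J!)^{-1/2}.
$$
This bound decreases faster than any power of $T$.

The densities $p,q$ of these two laws are location mixtures of ${\cal N}(0,\Gamma)$, and the centers in $q$ have norm at most $T^C$. So $\ln(p/q)(x)\le(|x|+T^C)^2/(2\sigma^2)$. On $\{p\le2q\}$ we have $p\ln(p/q)\le2(p-q)_+$, and the set $\{p>2q\}$ has $p$-probability at most $2\epsilon$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{8}
\KL(P_G*\nu\,\|\,P_{G_1}*\nu)\le2\epsilon+T^C\sqrt\epsilon\le1 .
\end{equation}

{\it Step 3. Return to the actual observations.} The law $P_G$ may be far from $P_G*\nu$, so we convolve the approximating law once more. By the symmetry of $\nu$ and the convexity and shift invariance of the divergence,
\begin{align*}
\KL(P_G\,\|\,P_{G_1}*\nu*\nu)&\le\int\KL(P_G*\delta_x\,\|\,P_{G_1}*\nu)\,\nu(dx)\\
&={\rm I}(\xi;X^T+\xi)+\KL(P_G*\nu\,\|\,P_{G_1}*\nu).
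\end{align*}
The vector $X^T+\xi$ is $\xi+\sigma w$ plus an independent term. Hence
$$
{\rm I}(\xi;X^T+\xi)\le{\rm I}(\xi;\xi+\sigma w)=\tfrac12\ln\det(\sigma^{-2}\Gamma).
$$
From \eqref{5} and \eqref{8} we obtain
\begin{equation}\label{9}
\KL(P_G\,\|\,P_{G_1}*\nu*\nu)\le C\lambda T/\ell .
\end{equation}
The second law here is that of the system with innovation law $G_1*{\cal N}(0,2\Sigma)$. Denote its density by $q_1$.

{\it Step 4. Prior mass.} Let $\tau_1^\circ,\ldots,\tau_{n_1}^\circ$ be the stick-breaking fractions of the weights $(1-1/T)g_i+1/(Tn_1)$. Put $\delta=T^{-\kappa}$ with a large constant $\kappa$. Let ${\cal U}$ be the event that, entry by entry, $\vartheta',y',L$ and $u_i,\tau_i$ $(i\le n_1)$ are within $\delta$ of $\vartheta,y,(2\Sigma)^{1/2}$ and $a_i,\tau_i^\circ$. Its prior probability is at least $\exp(-C\kappa n_1\lambda)$.

On ${\cal U}$ each of the first $n_1$ weights differs from its target by at most $n_1\delta$, so $\pi_i\ge(1-1/T)g_i$. Each sequence of component labels in $\{1,\ldots,n_1\}^{T-1}$ thus has at least a quarter of the probability that it has under $q_1$. Given the labels, $X^T$ is Gaussian in both models. With $b=\max_{j\le T}\|A^j\|\le CT^d$, expansion of the power gives
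$$
\|(A')^j-A^j\|\le b\left[(1+b\|A'-A\|)^j-1\right]\le T^C\delta,\qquad j\le T .
$$
So the two means and the two covariances are bounded by $T^C$ and differ by at most $T^C\delta$, where $C$ does not depend on $\kappa$. Both covariances are at least $cI$. The two Gaussian log-densities therefore differ by at most $T^C\delta(1+|x|^2)$. It follows that the density of $Q^T$ is at least
$$
\tfrac14\exp\left\{-C\kappa n_1\lambda-T^C\delta(1+|x|^2)\right\}q_1(x).
$$
Since $\Ex|X^T|^2\le T^C$, we can fix $\kappa$ so that $\KL(P_G\|Q^T)$ exceeds the left side of \eqref{9} by at most $Cn_1\lambda$. It remains to use \eqref{4}.
\end{proof}

\section{Adaptive filter}

Let $[z]_\Lambda$ be the projection of $z\in\RR^k$ onto the ball of radius $\Lambda$ about the origin. Define
\begin{equation}\label{10}
m_t^\star=\bar m_t+\int[x-\bar m_t]_{\Lambda_t}\,Q_t(dx),\qquad\Lambda_t=\ln^2(t+2).
\end{equation}
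This statistic depends only on $X^t$ and the dimensions $k,d,r$.

\begin{theorem}\label{T1}
Under $\mathscr A_0$ and $\mathscr B$, for all $\vartheta\in\KK$,
$$
{\cal R}_T(m^\star)\le C\,(\ln T)^{3r+5}\,\frac{T}{\ell_T(\vartheta)} .
$$
The same bound holds if $m_t$ is replaced in the risk by $m_t^0=\Ex(S_t\mid Y_0,X^t)$.
\end{theorem}
\begin{proof}
Since $m_t=\Ex(m_t^0\mid X^t)$, Jensen's inequality reduces the first statement to the second. Let $P_t$ be the law of $X_{t+1}$ given $(Y_0,X^t)$. Its mean is $m_t^0$, so
$$
|m_t^\star-m_t^0|\le2\Lambda_t\TV(P_t,Q_t)+\int\left(|x-\bar m_t|-\Lambda_t\right)_+P_t(dx).
$$
By Lemma \ref{L1}, the mean square of the last term is at most $Ce^{-c\Lambda_t}$, which is summable in $t$. Pinsker's inequality and the chain rule, applied conditionally on $Y_0$, give
$$
\sum_{t<T}\Ex\,\TV(P_t,Q_t)^2\le\frac12\sup_{|y|\le T}\KL(P_G\|Q^T)+T\,\Pb(|Y_0|>T).
$$
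Now use Proposition \ref{P2}, condition $\mathscr B$ and $\Lambda_t^2\le C\lambda^4$.
\end{proof}

\begin{remark}
The observation noise may also have an unknown law, provided it contains the Gaussian term $\sigma w_t$. Add $\zeta_{t-1}$ to the right side of \eqref{1}, where the pairs $(v_t,\zeta_t)$ are i.i.d.\ with an exponential moment. This is again a system \eqref{1}--\eqref{2}, with state $(Y_t,\zeta_t)$. The new innovation directions lie in ${\cal V}_0$, so $\gamma$ does not change.
\end{remark}

\begin{remark}\label{R2}
Suppose $G=G'*{\cal N}(0,\Sigma_0)$ with a fixed $\Sigma_0>0$. Take $\Sigma=\Sigma_0$ in the proof of Proposition \ref{P2}. Then $P_G=P_{G'}*\nu$, estimate \eqref{6} holds with $\Omega=I$, and Step 3 is not needed. The same filter \eqref{10} then has risk $O(\lambda^{3r+5})$, even with unit roots.
\end{remark}

\section{Asymptotic efficiency}

\subsection{Lower bound}

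In continuous time, the Bayes excess risk of filtering equals $2\sigma^2$ times the mutual information between the parameter and the observations \cite{Dun70,NW14}. In discrete time there is a remainder, which the next lemma controls.

\begin{lemma}\label{L3}
Let $S$ be a bounded random vector independent of a standard Gaussian vector $w$. Then
$$
0\le\Ex|S-\Ex S|^2-2\sigma^2{\rm I}(S;S+\sigma w)\le3\sigma^{-2}\Ex|S-\Ex S|^4 .
$$
\end{lemma}
\begin{proof}
We may take $\sigma=1$ and $\Ex S=0$. The middle expression is then twice the divergence of the law of $S+w$ from ${\cal N}(0,I)$. Split this law according to whether $|S|\le1$, and use convexity. The part $|S|>1$ contributes to the divergence at most $\frac12\Ex|S|^2\mathbf 1_{|S|>1}\le\frac12\Ex|S|^4$.

Let $S',S''$ be independent copies of $S$ conditioned on $|S|\le1$. The divergence of $S'+w$ is at most its $\chi^2$-divergence, which is
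$$
\Ex e^{S'\cdot S''}-1\le|\Ex S'|^2+\Ex(S'\cdot S'')^2\le|\Ex S'|+\Ex|S'|^4 .
$$
After multiplication by $\Pb(|S|\le1)$ the right side becomes
$|\Ex S\mathbf 1_{|S|>1}|+\Ex|S|^4\mathbf 1_{|S|\le1}$, which is at most $\Ex|S|^4$.
\end{proof}

\begin{theorem}\label{T2}
Let $\mathscr A_0$ and $\mathscr A_1$ hold, let $\vartheta\in\KK$ be known and let $Y_0=0$. Every adaptive filter $\hat m$ satisfies
$$
1+\sup_G{\cal R}_T(\hat m)\ge(\ln T)^{-C}\,\frac{T}{\ell_T(\vartheta)},
$$
where the supremum is over symmetric, finitely supported laws satisfying $\mathscr B$.
\end{theorem}
\begin{proof}
Put $\ell=\ell_T$ and
$$
n=\lceil\lambda^4\rceil,\qquad\mu=n^{-d-1},\qquad D=\lceil\lambda^3\mu^{-2}\rceil,\qquad K=\Big\lfloor\frac{T}{\ell\lambda^\kappa}\Big\rfloor,\qquad p=\frac KT .
$$
Here $\kappa\ge1$ is a large constant. Note that $D$ and $1/\mu$ are bounded by powers of $\lambda$ that do not depend on $\kappa$, and that $D\le\ell$ by \eqref{4}. If $T/\ell\le\lambda^{\kappa+1}$ there is nothing to prove. So assume $T/\ell>\lambda^{\kappa+1}$. Then $K\ge\lambda-1$ and $\ell=o(T)$.

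{\it Step 1. The prior.} If $\rho(A)<1-1/D$, then \eqref{3} gives $N(\ell)\le CD^{dr}$. For large $\kappa$ this contradicts $N(\ell)\ge T/\ell$. Hence $\|A^j\|\ge\rho(A)^j\ge1/4$ for $j\le D$.

The block matrix $(H_{j+i+i'})_{0\le i,i'<d}$ is the product of the observability matrix, $A^j$ and the controllability matrix. By $\mathscr A_1$ and compactness, $\|A^j\|\le C\max_{0\le i\le2d-2}\|H_{j+i}\|$. Consequently $W_D$ has an eigenvalue at least $cD$. Let $e$ be a corresponding unit eigenvector, and let $U$ be the ball with center $\mu e/2$ and radius $\mu/4$. Then
\begin{equation}\label{11}
|u|\le\mu,\qquad u^\top W_Du\ge c\lambda^3\qquad\text{for }u\in U .
\end{equation}
Let $\theta=(\theta_1,\ldots,\theta_K)$ have independent components, uniform on $U$, and take
$$
G_\theta=(1-p)\delta_0+\frac p{2K}\sum_{j=1}^K\left(\delta_{\theta_j}+\delta_{-\theta_j}\right).
$$
These laws satisfy $\mathscr B$ because $\mu\to0$. From now on expectations include $\theta$.

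{\it Step 2. Risk and information.} Write $S=(S_0,\ldots,S_{T-1})$ and $\Delta_t=S_t-m_t$. The chain rule gives ${\rm I}(S;X^T)=\sum_{t<T}{\rm I}(S_t;X_{t+1}\mid X^t)$, and the same identity holds given $\theta$. Apply Lemma \ref{L3} conditionally on $X^t$, and then conditionally on $(\theta,X^t)$:
\begin{align}
\sum_{t<T}\Ex|\hat m_t-S_t|^2&\ge2\sigma^2{\rm I}(S;X^T),\nonumber\\
\sum_{t<T}\Ex|\Delta_t|^2&\le2\sigma^2{\rm I}(S;X^T\mid\theta)+3\sigma^{-2}\sum_{t<T}\Ex|\Delta_t|^4 .\label{12}
\end{align}
The two informations differ by ${\rm I}(\theta;X^T)$. Hence
\begin{equation}\label{13}
\sup_G{\cal R}_T(\hat m)\ge2\sigma^2{\rm I}(\theta;X^T)-3\sigma^{-2}\sum_{t<T}\Ex|\Delta_t|^4 .
\end{equation}

To bound the remainder, take the $\beta_s$ of Lemma \ref{L2} for our $n$. Put $\tilde S_t=\sum_s\beta_sX_{t+1-s}$, with $X_j=0$ for $j\le0$. The error $S_t-\tilde S_t$ is the sum of a centered Gaussian vector with covariance at most $(C/n)I$ and of
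$$
\sum_{0\le j<\min(dn,t)}\Big(H_j-\sum_s\beta_sH_{j-s}\Big)v_{t-j}.
$$
The latter has norm at most $C\mu n^d=C/n$. Thus $\Ex\exp(cn|S_t-\tilde S_t|^2)\le2$. Since
$\Delta_t=S_t-\tilde S_t-\Ex(S_t-\tilde S_t\mid\theta,X^t)$, Jensen's inequality gives the same bound for $\Delta_t$ with a smaller $c$. Splitting at $|\Delta_t|=1/\lambda$, we get
$$
\Ex|\Delta_t|^4\le\lambda^{-2}\Ex|\Delta_t|^2+T^{-2}.
$$
The information ${\rm I}(S;X^T\mid\theta)$ is at most $T$ times the entropy of $G_\theta$, hence at most $CK\lambda$. Now \eqref{12} gives $\sum\Ex|\Delta_t|^2\le CK\lambda$, and so
\begin{equation}\label{14}
\sum_{t<T}\Ex|\Delta_t|^4\le CK/\lambda .
\end{equation}

{\it Step 3. The information is at least $K$.} We construct from the data a small set that contains many of the atoms. For $q\in\{D,\ell\}$ and $\ell\le t\le T-\ell$ put
\begin{gather*}
{\bf X}_{t,q}=(X_{t-q+1},\ldots,X_{t+q}),\qquad {\cal Z}_q=\{(FA^jx)_{0\le j<2q}:\ x\in\RR^d\},\\
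g_qu=(0,\ldots,0,H_0u,\ldots,H_{q-1}u)\in\RR^{2qk}.
\end{gather*}
Let $\Pi_q$ be the orthogonal projection onto $({\cal Z}_q+g_q\RR^r)\ominus{\cal Z}_q$. Its rank is at most $r$. If $v_s=0$ for $0<|s-t|<q$, then
\begin{equation}\label{15}
\Pi_q{\bf X}_{t,q}=\Pi_qg_qv_t+\sigma\Pi_q(w_{t-q+1},\ldots,w_{t+q}).
\end{equation}
By Lemma \ref{L2}(ii), any $z\in{\cal Z}_q$ has norm at most $C$ times the norm of its first half. The first half of $g_qu$ is zero, so $|z|\le C|g_qu-z|$ and $|g_qu|\le C|g_qu-z|$. Therefore
\begin{equation}\label{16}
|\Pi_qg_qu|^2={\rm dist}(g_qu,{\cal Z}_q)^2\ge c\,u^\top W_qu .
\end{equation}

Let ${\cal E}$ be the event that the noise term in \eqref{15} has norm at most $\lambda$ for all $t$ and both $q$, and that at most $2K$ of $v_1,\ldots,v_{T-1}$ are nonzero. The Gaussian tail bound and Chebyshev's inequality give $\Pb({\cal E})\to1$.

Call $t$ {\it marked} if $|\Pi_D{\bf X}_{t,D}|>\lambda$. On ${\cal E}$ every marked time lies at distance less than $D$ from a nonzero innovation, so there are at most $4DK$ marked times. If there are more, put $\hat U=\emptyset$. Otherwise let $\hat U$ be the union, over marked $t$ and both signs, of the sets
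$$
\left\{u\in U:\ |\Pi_\ell({\bf X}_{t,\ell}\pm g_\ell u)|\le\lambda\right\}.
$$
By \eqref{16}, each of these sets has diameter at most $C\lambda$ in the norm defined by $I+W_\ell$. Its volume is thus at most $C\lambda^r/N(\ell)$. Since $K\le N(\ell)\lambda^{-\kappa}$, for large $\kappa$ we have
\begin{equation}\label{17}
\frac{{\rm vol}\,\hat U}{{\rm vol}\,U}\le CD(\lambda/\mu)^r\lambda^{-\kappa}\le\frac1\lambda .
\end{equation}

Suppose that ${\cal E}$ occurs, that $v_t=\pm\theta_j$ for some $t\in[\ell,T-\ell]$, and that there is no other nonzero innovation at distance less than $\ell$ from $t$. Then $t$ is marked by \eqref{11}, \eqref{15} and \eqref{16}, and $\theta_j\in\hat U$ by \eqref{15}. At each time, $\pm\theta_j$ is drawn with probability $p/K=1/T$. So it is drawn in $[\ell,T-\ell]$ with probability tending to $1-e^{-1}$. The probability that one of these draws has another nonzero innovation at distance less than $\ell$ is at most $2\ell p\le2\lambda^{-\kappa}$. Hence $\Pb(\theta_j\in\hat U)\ge1/2$.

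If $\theta_j$ and $X^T$ were independent, this probability would be at most $1/\lambda$ by \eqref{17}. The data processing inequality for this event gives
$$
{\rm I}(\theta_j;X^T)\ge\tfrac12\ln\lambda-\ln2\ge1 .
$$
The $\theta_j$ are independent, so ${\rm I}(\theta;X^T)\ge\sum_j{\rm I}(\theta_j;X^T)\ge K$. With \eqref{13} and \eqref{14} this yields $\sup_G{\cal R}_T(\hat m)\ge\sigma^2K$, and the theorem follows.
\end{proof}

The bound is a minimax one, and the laws $G_\theta$ depend on $T$. By Remark \ref{R2}, particular laws can be much easier.

\subsection{Error at a fixed time}

For a known system the rate also holds without averaging over time. Let
$$
R_T^\circ=\inf_{\hat m_T}\ \sup_{G,\,y}\ \Ex|\hat m_T-m_T|^2 ,
$$
where $G$ satisfies $\mathscr B$ and the unknown initial state $Y_0=y\in\RR^d$ is arbitrary.

\begin{theorem}\label{T3}
Let a fixed, known $\vartheta$ satisfy $\mathscr A_0$ and $\mathscr A_1$, and let $\gamma\ge1$. Then
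$$
(\ln T)^{-C}\,T^{-2/(2+\gamma)}\le R_T^\circ\le(\ln T)^{C}\,T^{-2/(2+\gamma)} .
$$
\end{theorem}
\begin{proof}
Put $\alpha=\gamma/(2+\gamma)$. The optimal error $e_t=\Ex|S_t-m_t|^2$ does not depend on $y$. It is nondecreasing in $t$, because revealing $Y_{t-s}$ reduces the error at time $t$ to $e_s$. The last $s$ observations follow \eqref{1}--\eqref{2} with initial state $Y_{t-s}$, so any rule for time $s$ can be applied to them. Hence $R_t^\circ\le R_s^\circ$ for $t\ge s$.

For the upper bound, let $\hat y$ minimize $\sum_{s\le d}|X_s-FA^{s-1}\hat y|^2$. The data $X'_j=X_{d+j}-FA^{d+j-1}\hat y$ follow \eqref{1}--\eqref{2} with initial state $Y_d-A^d\hat y$. By observability this state is a linear function of $v_s,w_s$, $s\le d$, that does not involve $y$. It satisfies $\mathscr B$ with a larger $M$.

The rule $m_j^\star(X'_1,\ldots,X'_j)+FA^{d+j}\hat y$ therefore estimates $S_{d+j}$ with a mean square error $e_j'$ that does not depend on $y$. The second statement of Theorem \ref{T1} gives $\sum_{j<T-d}(e_j'-e_j)\le\lambda^CT^\alpha$. As in \cite{HJW24}, apply rule number $j$ to the last $d+j$ observations of $X^T$ and average over $j<T-d$. By convexity and $e_j\le e_T$, the average has mean square error at most $e_T+\lambda^CT^{\alpha-1}$.

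For the lower bound, put $T'=\lceil T\lambda^\kappa\rceil$. Use $m^\star$ before time $T$ and nearly minimax rules at the times $T\le t<T'$. For $Y_0=0$, Theorems \ref{T1} and \ref{T2} and the monotonicity of $R_t^\circ$ give
$$
\lambda^{-C}(T')^\alpha\le1+\lambda^CT^\alpha+T'R_T^\circ ,
$$
where $C$ does not depend on $\kappa$. Since $\alpha>0$, a large constant $\kappa$ gives the claim.
\end{proof}

\subsection{Stable scalar model}

Let $k=d=r=1$ and $\vartheta=(a,b,f,\sigma)$, as in \cite{Kut23}. Errors of the parametric order $1/t$ would give ${\cal R}_T=O(\ln T)$. This cannot be attained when $G$ is unknown, and for bounded innovations we can find the exact order.

\begin{theorem}\label{T4}
Suppose $0<|a|<1$, $bf\ne0$ and $\sigma>0$ on $\KK$. Let $Y_0=0$ and let $G$ range over all laws on $[-1,1]$. Then
$$
\inf_{\hat m}\ \sup_{\vartheta\in\KK,\,G}{\cal R}_T(\hat m)\asymp\frac{(\ln T)^2}{\ln\ln T}.
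$$
\end{theorem}
\begin{proof}
{\it Upper bound.} Now $|h_s|\le C$. Repeat Step 2 of Proposition \ref{P2} with $\xi=0$, $\Gamma=\sigma^2I$ and the single cell $[-1,1]$. For $|x|\le C$ and $J=\lceil C'\lambda/\ln\lambda\rceil$, the remainder \eqref{7} is below any prescribed power of $1/T$ once $C'$ is large. We obtain a law $G_1$ on $[-1,1]$ with at most $J+1$ atoms and $\KL(P_G\|P_{G_1})\le1$.

Change the prior as follows: $\vartheta'$ is uniform on a $\delta$-net in $\KK$ with at most $C\delta^{-4}$ points, $y'=0$, $L=0$, and the $u_i$ are uniform on $[-1,1]$. Step 4 then gives $\KL(P_G\|Q^T)\le CJ\lambda$. All signals in this mixture are bounded by $C$. So the densities $p_t,q_t$ of $P_t,Q_t$ have bounded second moments, and
$$
\Big|\int x(p_t-q_t)\Big|^2\le2\int x^2(p_t+q_t)\int(\sqrt{p_t}-\sqrt{q_t})^2\le C\,\KL(P_t\|Q_t).
$$
By the chain rule, the mean of $Q_t$ is a filter with risk at most $CJ\lambda$.

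{\it Lower bound.} Fix $\vartheta$ and put $J=\lfloor\lambda/(8\ln\lambda)\rfloor$. Let $G_\theta$ have density $\frac12(1+\sum_{j=1}^J\theta_j{\sf L}_{2j})$ on $[-1,1]$, where the ${\sf L}_j$ are the Legendre polynomials. The $\theta_j$ are independent and uniform on $[-1/J,1/J]$.

Let $\tilde m_t=\Ex(m_t\mid X^t)$ be the Bayes filter. Let $p$ and $\tilde p$ be the densities of $X_t$ given $(\theta,X^{t-1})$ and given $X^{t-1}$. The innovations are centered, so $m_t=a\Ex(S_{t-1}\mid\theta,X^t)$, and similarly for $\tilde m_t$. Tweedie's formula gives
$$
m_t-\tilde m_t=a\sigma^2\left(\ln(p/\tilde p)\right)'(X_t).
$$
The convolution of ${\cal N}(0,\sigma^2)$ with any law on $[-R,R]$ satisfies a logarithmic Sobolev inequality whose constant depends only on $R$ and $\sigma$ \cite{CCN21}. Applied to $\tilde p$, it gives $\KL(p\|\tilde p)\le C\int|(\ln(p/\tilde p))'|^2p$. Summing over $1\le t<T$, we find that the Bayes risk is at least $c\,{\rm I}(\theta;X^{T-1})$.

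We bound this information by the method of moments. The variables
$$
Z_t=\frac{X_{t+1}-aX_t}{fb}=v_t+s\,\zeta_t,\qquad s^2=\frac{\sigma^2(1+a^2)}{f^2b^2},
$$
are $1$-dependent given $\theta$, and $\zeta_t$ is standard normal and independent of $v_t$. Put $\psi_j(z)=(4j+1)\Ex\,{\sf L}_{2j}(z+{\rm i}s\zeta')$, where $\zeta'$ is another standard normal variable. Since $\zeta_t+{\rm i}\zeta'$ is rotation invariant,
$$
\Ex_\theta\psi_j(Z_t)=(4j+1)\Ex_\theta{\sf L}_{2j}(v_t)=\theta_j .
$$
Laplace's integral gives $|{\sf L}_j(z)|\le(1+2|z|)^j$ for complex $z$. Hence
$\Ex_\theta\psi_j(Z_t)^2\le CJ^2(CJ)^{2J}\le CJ^2T^{1/4}$. The average of $\psi_j(Z_t)$ over $1\le t\le T-2$ thus estimates $\theta_j$ with mean square error at most $T^{-1/2}$. The Gaussian law maximizes entropy for a given second moment, so
$$
{\rm I}(\theta_j;X^{T-1})\ge\ln(2/J)-\tfrac12\ln\left(2\pi e\,T^{-1/2}\right)\ge\lambda/5 .
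$$
By independence of the $\theta_j$ we get ${\rm I}(\theta;X^{T-1})\ge J\lambda/5$, which completes the proof.
\end{proof}

\end{document}
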